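\documentclass[reprint, amsmath, amssymb, aps]{revtex4-1}

\usepackage{mathtools}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\MC}{{\rm MC}}
\newcommand{\IPC}{{\rm IPC}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\VV}{\boldsymbol{V}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\FF}{\boldsymbol{F}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\cw}{\boldsymbol{c}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\pp}{\boldsymbol{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Note on the Exact Memory Capacity of Noisy Reservoirs}
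\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this note we determine how much a reservoir computer can remember when noise acts on its state. By a result of Polloreno, Wang and Tezak \cite{PWT}, $n$ nodes with average signal-to-noise ratio $P$ have an Information Processing Capacity of at most $nP/(1+P)$. We prove that, for Gaussian inputs and noise, the largest memory capacity per node over all possible dynamics converges to $(P/(1+P))^2$ if $P\ge1$ and to $P/4$ if $P\le1$. This follows from a reverse water-filling bound that holds for every such reservoir. For every bounded signal-to-noise spectrum, the bound is asymptotically attained by networks of bounded fan-in in which every node is noisy.\\
{[1]} Polloreno, Wang and Tezak, \emph{A Note on Noisy Reservoir Computation} (2023).
\end{abstract}

\maketitle

\section{Reservoir Memory}\label{sec:memory}

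A reservoir computer is a driven dynamical system whose state $\XX(t)\in\R^n$ is read out linearly. We take the inputs $U(t)\in\R$ to be independent and identically distributed, with mean zero and variance one, and we work in the stationary regime. The capacity to reconstruct a function $y$ of the input history is
\begin{equation}
C[y]=1-\min_{\boldsymbol{w}}\frac{\E\,(y-\boldsymbol{w}^T\XX(t))^2}{\E\,y^2}.
\end{equation}
The sum of $C[y]$ over an orthonormal basis of such functions is the information processing capacity (IPC) \cite{Dambre}. The part contributed by the linear functions is the memory capacity \cite{Jaeger},
\begin{equation}
\MC=\sum_{j\ge0}C[U(t-j)]\le\IPC\le n .
\end{equation}
For normalized $y$, $C[y]$ is the squared norm of the projection of $y$ onto the span of the outputs, so neither sum depends on the choice of basis. Without noise, a delay line has $\MC=n$.

With noise on the state, errors accumulate as the signal circulates, and the best possible memory has remained unknown. White, Lee and Sompolinsky \cite{White} analyzed linear networks. Under a limited dynamic range, Ganguli, Huh and Sompolinsky \cite{Ganguli} found memory lifetimes of order $\sqrt n$ in the linear regime, and Toyoizumi \cite{Toyoizumi} reached order $n/\log n$ with nonlinear chains. The noisy IPC of a given reservoir is described in \cite{PWT,Hu,Innovation}, and noise entering through the input is treated in \cite{Guan}. These formulas do not say which memory capacities some choice of dynamics can realize under state noise. That is the question answered here.

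\section{Noisy Reservoir Memory}\label{sec:noisy}

We let every node be perturbed at every step:
\begin{equation}\label{eq:model}
\begin{split}
\VV(t)&=\FF\big(\XX(t-1),U(t)\big),\\
\XX(t)&=\VV(t)+\ZZ(t).
\end{split}
\end{equation}
Here $\FF$ is any measurable map, and the $\ZZ(t)$ are independent $\mathcal N(0,\II)$ vectors, independent of the inputs. Any positive definite noise covariance reduces to this case by a linear change of coordinates. By a \emph{reservoir} we mean a stationary solution of Eq.~\eqref{eq:model} with finite second moments, in which $(U(t),\ZZ(t))$ is independent of everything before time $t$. We write $\langle\cdot\rangle$ for the average over the noise at fixed inputs, $\E$ for the full average, and $\|\cdot\|_1$ for the trace norm.

Let $p_1\ge\dots\ge p_n\ge0$ be the eigenvalues of $\KK=\E\,\VV\VV^T$. These are the signal-to-noise ratios of the modes of the reservoir. Put $r_k=p_k/(1+p_k)$. Since $\mathbf{Q}=\E\,\langle\VV\rangle\langle\VV\rangle^T\le\KK$, Parseval's identity gives the bound of \cite{PWT} in the form
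\begin{equation}\label{eq:ipc}
\IPC=\Tr\big((\II+\KK)^{-1}\mathbf{Q}\big)\le\sum_{k=1}^n r_k .
\end{equation}
As observed in \cite{PWT}, this bound does not distinguish noise that is fed back from noise that only touches the outputs. We will see that the memory capacity does. Define
\begin{equation}\label{eq:phi}
\Phi(\pp)=\sum_{k=1}^n\max(r_k-\theta,0),
\end{equation}
where the water level $\theta\in(0,\max_k r_k)$ is the unique solution of
\begin{equation}\label{eq:level}
\prod_{k=1}^n\min(1,\theta/r_k)=\prod_{k=1}^n(1-r_k),
\end{equation}
and set $\Phi(\boldsymbol 0)=0$.

\begin{theorem}\label{thm:upper}
Every reservoir with Gaussian inputs satisfies $\MC\le1+\Phi(\pp)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let the inputs have a density and a finite fourth moment. For all $\epsilon,p_{\max}>0$ there is a constant $\Lambda$ such that, for all large $n$ and all $\pp\in[0,p_{\max}]^n$, some reservoir has $\|\KK-\diag(\pp)\|_1\le\epsilon n$ and
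\begin{equation}
\MC\ge\Phi(\pp)-\epsilon n,\qquad \IPC\ge\sum_k r_k-\epsilon n .
\end{equation}
Each component of its map $\FF$ is bounded by $\Lambda$ and depends only on the input and on at most $\Lambda$ nodes. Its stationary regime is unique, and $\langle\XX\rangle$ has fading memory.
\end{theorem}

Optimizing over the spectrum gives a closed form.

\begin{theorem}\label{thm:power}
For Gaussian inputs, let $\MC_n(P)$ be the supremum of $\MC$ over all $n$-node reservoirs with $\E|\VV|^2\le nP$. Then $\MC_n(P)\le1+n\mu(P)$ for every $n$, and $\MC_n(P)/n\to\mu(P)$, where
\begin{equation}\label{eq:law}
\mu(P)=\begin{cases}
P/4, & 0<P\le1,\\[2pt]
\left(\dfrac{P}{1+P}\right)^2, & P\ge1.
\end{cases}
\end{equation}
\end{theorem}

For $P\ge1$, memory thus pays the factor $P/(1+P)$ exactly twice. One factor is lost at the readout. The other is lost because the past must be compressed to a rate that survives a noisy step. Nothing more need be lost, although a typical stored input goes through order $n$ noisy steps. For $P<1$ it is optimal to run a fraction $P$ of the nodes at unit signal-to-noise ratio and to leave the others idle.

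The upper bound compares a rate-distortion function with a channel capacity, as in Shannon's theory \cite{Cover}. Koyluoglu et al.\ \cite{Koyluoglu} made such a comparison for a fixed set of remembered items and an unrestricted decoder. The usual separation of source and channel coding does not give Theorem~\ref{thm:lower}, because a reservoir has one fixed linear readout and no noiseless clock or buffer. At every step its state must be both an error-correcting codeword and an approximate linear image of the recent inputs. To arrange this we combine several known ideas: a quantizer that doubles as a channel code \cite{Bross}, the likelihood encoder \cite{Song}, memories refreshed by sparse parity checks \cite{Taylor,Sipser} (see \cite{Chaudhuri} for a neural version), and von Neumann's noisy formulas \cite{vonNeumann}.

Gaussian inputs are needed only for the upper bounds. We return to other inputs at the end.

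\subsection{Proof of Theorem \ref{thm:upper}}

Let $\uu=(U(t-1),\dots,U(t-h))^T$. Define the whitened vector $\tilde\VV=(\KK^{1/2})^+\VV(t)$, where $+$ denotes the pseudo-inverse, and let $\WW=\E\,\tilde\VV\uu^T$. Then $\E\,\XX(t)\uu^T=\KK^{1/2}\WW$, and the residual $\uu-\WW^T\tilde\VV$ has second moment matrix $\II-\WW^T\WW$. We may therefore write the eigenvalues of $\WW\WW^T$ as $1-d_1\ge\dots\ge1-d_n$ with $d_k\in[0,1]$. Least squares and von Neumann's trace inequality give
\begin{align}
\sum_{j=1}^hC[U(t-j)]&=\Tr\big(\KK(\II+\KK)^{-1}\WW\WW^T\big)\nonumber\\
&\le\sum_k r_k(1-d_k).\label{eq:objective}
\end{align}

Let $\mathcal H$ denote differential entropy and $I$ mutual information. The Gaussian law maximizes $\mathcal H$ at given second moments, so
\begin{align}
I(\uu;\VV(t))&\ge\mathcal H(\uu)-\mathcal H(\uu-\WW^T\tilde\VV)\nonumber\\
&\ge-\tfrac12\sum_k\log d_k .\label{eq:source}
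\end{align}
On the other hand, $\VV(t)$ is a function of $\XX(t-1)$ and the fresh input $U(t)$, and $\ZZ(t-1)$ is independent of $(\uu,\VV(t-1))$. By data processing and stationarity,
\begin{align}
I(\uu;\VV(t))&\le I(\uu;\XX(t-1))\nonumber\\
&\le I(\VV(t-1);\XX(t-1))\nonumber\\
&\le\tfrac12\log\det(\II+\KK).
\end{align}
Hence all $d_k$ are positive and
\begin{equation}\label{eq:budget}
\sum_k\log\big(d_k(1+p_k)\big)\ge0 .
\end{equation}

For $0<\lambda\le1$ and $r=p/(1+p)$, put
\begin{equation}
\phi_\lambda(p)=\max_{0<d\le1}\big[r(1-d)+\lambda\log\big(d(1+p)\big)\big].
\end{equation}
The maximum is attained at $d=\min(1,\lambda/r)$. Under the constraint \eqref{eq:budget}, the right side of \eqref{eq:objective} is at most $\sum_k\phi_\lambda(p_k)$ for every $\lambda$. For $\lambda=\theta$ the maximizers satisfy \eqref{eq:budget} with equality, by Eq.~\eqref{eq:level}. The constrained maximum of \eqref{eq:objective} is therefore
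\begin{equation}\label{eq:dual}
\Phi(\pp)=\min_{0<\lambda\le1}\sum_k\phi_\lambda(p_k),
\end{equation}
which also holds for $\pp=\boldsymbol 0$. Letting $h\to\infty$ and adding $C[U(t)]\le1$ proves the theorem.\hfill$\square$

Each $\phi_\lambda$ is $2$-Lipschitz, so Eq.~\eqref{eq:dual} also gives
\begin{equation}\label{eq:lip}
|\Phi(\pp)-\Phi(\pp')|\le2\sum_k|p_k-p'_k| .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

The reservoir will be a ring of columns, each with order $\log^2n$ nodes. A column holds quantized blocks of past inputs, together with a few parity checks. At every step its content is corrected and moved to the next column. Once per revolution the content receives a new input and slides by one position. Each position of each column then always refers to the same delay, as a fixed readout requires.

Fix a small $\eta>0$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ terms depend only on $p_{\max}$. It is enough to prove the theorem with errors $O(\sqrt\eta\,n)$.

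\paragraph*{Step 1: assigning frequencies to nodes.}
Let $J=\lceil1/\eta\rceil$. We sort the $p_k$, split them into $J$ equal groups (ignoring fewer than $J$ nodes), and round each group to a common multiple of $\eta$. This changes $\pp$ by $O(\eta n)$ in $\ell^1$. By \eqref{eq:lip} we may assume that $\pp$ takes the values $\bar p_1\ge\dots\ge\bar p_J$ equally often. Only finitely many such profiles occur, so we may treat one of them. We assume $\bar p_1>0$, since otherwise $\FF=0$ suffices.

Let $\bar r_j=\bar p_j/(1+\bar p_j)$, $\bar d_j=\min(1,\theta/\bar r_j)$ and $a_j=(1-\eta)(1-\bar d_j)^{1/2}$. By Eq.~\eqref{eq:level},
\begin{equation}
\begin{split}
R_1&\coloneqq-\frac1{2J}\sum_j\log(1-a_j^2)\\
&<R_0\coloneqq\frac1{2J}\sum_j\log(1+\bar p_j).
\end{split}
\end{equation}
Let $a(\omega)$ be the even function on $[-\pi,\pi]$ that equals $a_j$ for $j-1\le J|\omega|/\pi<j$. Let $\Am_L$ be the $L\times L$ symmetric Toeplitz matrix of its Fourier coefficients. Its eigenvalues lie in $[0,a_1]$. Szeg\H{o}'s theorem \cite{Szego} states that their empirical distribution converges, as $L\to\infty$, to the distribution of $a(\omega)$ for uniform $\omega$.

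Choose a multiple $B$ of $J$. Let $\alpha_1\ge\dots\ge\alpha_B$ be the eigenvalues of $\Am_B$, with orthonormal eigenvectors $\ff_i$. Let $q_1\ge\dots\ge q_B$ list each $\bar p_j$ exactly $B/J$ times. By Szeg\H{o}'s theorem we can fix $B$ so large that
\begin{equation}\label{eq:panelvalue}
\frac1B\sum_{i=1}^B\frac{\alpha_i^2q_i}{1+q_i}\ge\frac{\Phi(\pp)}n-O(\eta).
\end{equation}
Let $\DD$ be the matrix with rows $\sqrt{q_i}\,\ff_i^T$, so that $\DD\DD^T=\diag(q_i)$. A \emph{panel} is a group of $B$ nodes on which $\VV$ equals $\DD$ applied to $B$ consecutive entries of a longer vector. For a multiple $L$ of $B$ and an offset $0\le o<B$, let $\DD_o:\R^L\to\R^{L-B}$ skip $o$ entries and apply $\DD$ to each of the next $L/B-1$ groups of $B$ entries.

\paragraph*{Step 2: one codebook for compression and protection.}
\begin{lemma}\label{lem:inner}
Let $\delta>0$. For every large multiple $L$ of $B$ there are an integer $b$, words $\cw_g\in\R^L$ with labels $g\in\Ft^b$ and $|\cw_g|^2\le2L$, and a map $Q:\R^L\to\Ft^b$ with the following properties.

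(a) For all $g$ and $o$, nearest-neighbor decoding recovers $g$ from $\DD_o\cw_g+\zz$, where $\zz\sim\mathcal N(0,\II)$, with error probability at most $\delta$.

(b) If $\uu$ consists of $L$ independent inputs and $\xx=\cw_{Q(\uu)}$, then $|\E\,\xx|^2$, $\|\E\,\xx\xx^T-\II\|_1$ and $\|\E\,\xx\uu^T-\Am_L\|_1$ are all at most $\eta L$.

(c) $Q$ depends on each coordinate only through a partition of $\R$ into finitely many intervals.
\end{lemma}

\emph{Proof.} All limits here are for $L\to\infty$. We use the fact that a quadratic form of bounded operator norm, in $O(L)$ independent centered variables with bounded fourth moments, has variance $O(L)$.

With an independent $\zz'\sim\mathcal N(0,\II)$, let
\begin{equation}
\xx_*=\Am_L\uu+(\II-\Am_L^2)^{1/2}\zz' .
\end{equation}
Then $\E\,\xx_*=0$, $\E\,\xx_*\xx_*^T=\II$ and $\E\,\xx_*\uu^T=\Am_L$. Let $\rho_{\uu}$ be the density of $\xx_*$ given $\uu$, relative to $\mathcal N(0,\II)$. We have
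\[
2\log\rho_{\uu}(\xx_*)=-\log\det(\II-\Am_L^2)+|\xx_*|^2-|\zz'|^2,
\]
which is $2LR_1+o(L)$ in probability. Fix $R_1<R'<R<R_0$. The event $\mathcal T$ that $\rho_{\uu}(\xx_*)\le e^{LR'}$ and $|\xx_*|^2\le2L$ has probability $1-o(1)$. Let $\tilde\rho_{\uu}$ equal $\rho_{\uu}$ where these two inequalities hold, and zero elsewhere.

Put $b=\lfloor LR/\log2\rfloor$ and $M=\lceil(1+\gamma)2^b\rceil$, with $\gamma>0$ small. Draw $\cw_1,\dots,\cw_M$ independently from $\mathcal N(0,\II)$ and give them the weights $\pi_i(\uu)=\tilde\rho_{\uu}(\cw_i)/M$. Fix $\uu$ and a vector-valued function $f$. Over the choice of codebook, $\sum_i\pi_if(\cw_i)$ has mean $\E[f(\xx_*)1_{\mathcal T}|\uu]$ and mean square deviation at most
\[
\frac{e^{LR'}}{M}\sup_{|\xx|^2\le2L}|f(\xx)|^2 .
\]
For $f(\xx)=1$, $\xx$ and $\xx\xx^T$ this is exponentially small. Write $s=\sum_i\pi_i$. We average over $\uu$ and remove $1_{\mathcal T}$ by the Cauchy--Schwarz inequality. It follows that each of
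\begin{equation}\label{eq:small}
\begin{gathered}
\E_{\uu}(s-1)^2,\qquad \tfrac1L\big|\E_{\uu}\textstyle\sum_i\pi_i\cw_i\big|^2,\\
\tfrac1L\big\|\E_{\uu}\textstyle\sum_i\pi_i\cw_i\cw_i^T-\II\big\|_1,\\
\tfrac1L\big\|\E_{\uu}\textstyle\sum_i\pi_i\cw_i\uu^T-\Am_L\big\|_1
\end{gathered}
\end{equation}
has expectation $o(1)$ over the codebook.

Next let $\yy=\DD_o\xx_*+\zz$ and $\mathbf S=\II+\DD_o\DD_o^T=\E\,\yy\yy^T$. Given $\yy$ and $\zz$, an independent Gaussian word $\cw$ satisfies $|\yy-\DD_o\cw|\le|\zz|$ with probability at most
\begin{multline*}
e^{|\zz|^2/2}\,\E_{\cw}\,e^{-|\yy-\DD_o\cw|^2/2}\\
=\exp\!\Big(-(L-B)R_0+\tfrac12|\zz|^2-\tfrac12\yy^T\mathbf S^{-1}\yy\Big).
\end{multline*}
Both quadratic forms have mean $L-B$, so the exponent is $-LR_0+o(L)$ in probability. Since $R<R_0$, a union bound shows that $\xx_*$, put in place of $\cw_1$, is misdecoded with probability $o(1)$. The same argument applies to $\cw_1$ itself.

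Call a word \emph{bad} if its squared norm exceeds $2L$, or if its error probability exceeds $\delta$ at one of the $B$ offsets. By Markov's inequality the expected fraction of bad words is $o(1)$. Their expected total weight is $\E[\tilde\rho_{\uu}(\cw_1)1_{\cw_1\text{ bad}}]$. This is at most the probability that $\xx_*$ is bad in place of $\cw_1$, which is also $o(1)$. Fix a codebook for which these two quantities and those in \eqref{eq:small} are all $o(1)$.

Retain the $2^b$ good words with the largest $\E_{\uu}\pi_i$. Deleting words cannot increase the error probability of the others, so (a) holds. The deleted weight $s'(\uu)\le s(\uu)$ has mean at most $\gamma+o(1)$, and hence $\E\,s'^2\le\E\,s's\le\gamma+o(1)$.

Given $\uu$, choose a retained word with probability $\pi_i/\max(1,s)$, and put all remaining probability on one fixed retained word. This changes the weights by at most $|s-1|+2s'$ in total. By Cauchy--Schwarz and \eqref{eq:small}, the three quantities in (b) are then $O(\sqrt\gamma\,L)$ for this randomized quantizer. Choose $\gamma$ to make them at most $\eta L/2$.

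To remove the randomness, use a fixed word outside a large box and divide the box into small cubes. Cut each cube into slabs along the first coordinate, one for each word. Choose the cuts so that the probability of a slab equals the probability that $\uu$ lies in the cube and that word is chosen. This is possible because the inputs have a density. The moments in (b) change arbitrarily little as the box grows and the cubes shrink, which gives (b) and (c).\hfill$\square$

\paragraph*{Step 3: an outer code.}
The length $L$ will not grow with $n$, so decoding errors will occur at a small constant rate. We remove them with an expander code \cite{Sipser}, and include the short proof. A binary linear code of length $w$ defines a code in $G^w$, for any alphabet $G$ of bit strings of a fixed length, by imposing its checks on each bit separately.

\begin{lemma}\label{lem:outer}
There are $\beta\in(0,1)$ and an integer $\Delta$, depending only on $\eta$, such that for every large multiple $w$ of $\Delta$ there is a binary linear code of length $w$ and dimension at least $(1-\eta)w$ with the following properties. It contains the all-ones word. For every $G$ there is a map $\psi:G^w\to G^w$ that at least halves the Hamming distance to a codeword whenever this distance is at most $\beta w$. Each output symbol of $\psi$ depends on at most $24\Delta$ input symbols.
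\end{lemma}

\emph{Proof.} Take an even $\Delta\ge24/\eta$. Join $w$ symbols of degree $24$ to $24w/\Delta$ checks of degree $\Delta$ by a uniformly random matching of edge ends. Each check requires the symbols on its edges to sum to zero. The dimension bound follows, and the all-ones word is a codeword because $\Delta$ is even.

Reveal the edges of a set of $s\le w/2$ symbols one at a time. Each hits an earlier check with probability at most $2s\Delta/w$. Thus some such set has fewer than $22s$ neighbors with probability at most
\[
\binom ws2^{24s}(2s\Delta/w)^{2s}\le(2^{28}\Delta^2s/w)^s .
\]
For small $\beta$ the sum over $1\le s\le2\beta w$ is less than one. Fix a graph in which every set $S$ of at most $2\beta w$ symbols has at least $22|S|$ neighbors. Then at most $4|S|$ edges from $S$ share their check with another edge from $S$.

If more than $12$ edges of a symbol see the same check sum, let $\psi$ add that sum to the symbol. Otherwise $\psi$ leaves the symbol unchanged. Codewords are fixed by $\psi$. Let $E$ be a nonempty set of at most $\beta w$ errors. A symbol that is wrong after $\psi$ has at least $12$ edges that share their check with another edge from $E$. If there were more than $|E|/2$ such symbols, we could take a set $E'$ of them with $|E|/2<|E'|\le|E|$. For $S=E\cup E'$ this would give $12|E'|\le4|S|<12|E'|$, a contradiction.\hfill$\square$

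\paragraph*{Step 4: the reservoir.}
Set $\kappa=\min(\beta/4,\eta)$ and $\delta=\kappa/4$, and write $\ell=\lceil\log_2L\rceil$. Fix $L$ so large that Lemma~\ref{lem:inner} holds, that $B$ and $\ell\lceil\sqrt L\rceil$ are at most $\eta L$, and that $\ell e^{-\sqrt L/2}\le\delta$. Let $w$ be the least multiple of $\Delta$ above $\log^2n$, and put $H=(w+1)L$. Choose $\zeta$ with $\Pr(U(t)>\zeta)=w^{-2}$. From now on, limits are for $n\to\infty$.

\emph{Records.} A record consists of a phase $\tau\in\{0,\dots,L-1\}$, a buffer of $\tau$ inputs, and labels $g_1,\dots,g_m\in\Ft^b$. The buffer stores only the intervals of Lemma~\ref{lem:inner}(c), so it fits into a constant number of further labels. An input $v$ is \emph{fed} to a record as follows. If $v>\zeta$, the record is reset to zero. Otherwise $v$ joins the buffer and $\tau$ increases by one. When $\tau$ reaches $L$, we apply $Q$ to the buffer (most recent input first), put the result at the front of the list, drop $g_m$, and empty the buffer.

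Choose $m$ so that the labels and the buffer fill $\lceil(1-\eta)w\rceil$ information positions of the outer code. Number the positions so that $g_1,\dots,g_m$ come first. Complete them to $w$ labels with a linear encoder, and append the $\ell$ bits of $\tau$ to every label. Because the code contains the all-ones word, the result is a codeword over $G=\Ft^{b+\ell}$. We call it the codeword of the record.

\emph{Columns.} A column has $H/B$ panels and $w\ell\lceil\sqrt L\rceil$ phase nodes. To \emph{write} a string $(g_i,\tau_i)_{i=1}^w\in G^w$ on it, place $\cw_{g_i}$ at positions $(i-1)L+\tau_i,\dots,iL+\tau_i-1$, with $\tau_i$ taken modulo $L$. Add these vectors to obtain a \emph{line} in $\R^H$, indexed from zero. On the panels, $\VV$ is $\DD$ applied to consecutive groups of $B$ entries of the line. Each bit of each $\tau_i$ is written as $\pm1$ on $\lceil\sqrt L\rceil$ phase nodes.

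To \emph{read} symbol $i$ from $\XX$, first estimate each bit of $\tau_i$ by the sign of the sum of its phase nodes. Then decode $g_i$, as in Lemma~\ref{lem:inner}(a), from the first $L/B-1$ whole panels in the indicated positions.

Suppose that the codeword of a record is written exactly. Symbol $i$ is then misread only if its phase is misread, or if its word is misdecoded at the true phase. This event has probability at most $2\delta=\kappa/2$, and for different $i$ it involves disjoint nodes. By Hoeffding's inequality, at most $\kappa w$ symbols are misread, except with probability
\begin{equation}
\epsilon_w=e^{-\kappa^2w/2}.
\end{equation}
For the same noise, a wrongly written symbol affects the reading of only itself and its two neighbors. So a string written with at most $\kappa w$ errors is read with at most $4\kappa w\le\beta w$ errors, except with probability $\epsilon_w$.

There are $N$ columns. At each step we read column $j<N$, apply $\psi$ twice, and write the result on column $j+1$. This brings the number of errors back to at most $\kappa w$. Each node written in this way depends on a bounded number of nodes.

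\emph{The head.} To close the ring we need one more operation on the string read from column $N$ and the current input. It applies $\psi$ a total of $\lceil\log_2w\rceil+1$ times, extracts the record, feeds it the input, and returns the new codeword. The repeated use of $\psi$ removes any $\beta w$ errors. After a reset, the result does not depend on the string that was read.

This operation is a Boolean function of the bits read and of finitely many threshold comparisons of the input. In terms of two-input gates, one use of $\psi$ has constant depth, feeding has constant depth, and linear encoding has depth $O(\log w)$. Every output bit therefore has a formula that is a full binary tree of a common depth $O(\log w)$.

We realize each output bit by its own tree of noisy nodes, following \cite{vonNeumann}. A node writes a bit as $\pm\Lambda_0$ and is read by its sign, with error probability $\delta_0$. A leaf computes its bit directly from column $N$ or from the input. A gate node has six children, namely three separate copies of the tree for each of its two arguments, and it applies the gate to the two majorities.

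Condition on the state of column $N$ and on the input. Let $e_l$ be the largest probability that a bit read at level $l$ differs from its value in the formula. Then $e_0=\delta_0$ and $e_{l+1}\le\delta_0+6e_l^2$, so $e_l\le2\delta_0$ if $\delta_0\le1/24$. Choose the constant $\Lambda_0$ so that this holds and $2\delta_0(b+\ell)\le\kappa/2$. The string read from the roots is written on column $1$. Different trees err independently, so this string has at most $\kappa w$ errors, except with probability $\epsilon_w$.

All trees have the same number $T_0=O(\log w)$ of layers, so they accept a new string at every step. Together they have $w^{O(1)}=o(n)$ nodes. Take $N$ as large as $n$ allows, and set $\VV=0$ on any unused nodes. The panels then contain $NH\ge(1-O(\eta))n$ nodes.

This defines $\FF$, with fan-in and amplitude bounded independently of $n$. Since $\FF$ takes finitely many values, all transition densities of $\XX$ dominate a common positive multiple of one fixed density. By Doeblin's coupling, the initial state is forgotten at a geometric rate that does not depend on the inputs. This gives a unique stationary regime and the fading memory of $\langle\XX\rangle$.

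\paragraph*{Step 5: the capacities.}
One revolution takes $T=N+T_0$ steps. The content of column $j$ at time $t$ has been fed the inputs
\begin{equation}\label{eq:delays}
v_i=U(t-T_0-j+1-iT),\qquad i\ge0 .
\end{equation}
Different pairs $(j,i)$ correspond to different delays. Let $i_*$ be the least $i$ with $v_i>\zeta$. The \emph{true record} of the column is obtained by feeding $v_{i_*},\dots,v_0$ in turn. Given the inputs, Step 4 shows that the column is written with at most $\kappa w$ errors relative to the true record, except with probability $(i_*+1)(N+1)\epsilon_w$. The mean of this bound is $w^2(N+1)\epsilon_w=o(1)$.

We compare $\VV$ with a function $\VV^\circ$ of the inputs alone. In each column, let $\tau^\circ$ be the residue modulo $L$ of the least $i\ge H$ with $v_i>\zeta$. It is independent of $v_0,\dots,v_{H-1}$. For $1\le i\le m$ let
\[
\uu_i=(v_{(i-1)L+\tau^\circ},\dots,v_{iL+\tau^\circ-1})^T .
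\]
Form the line that has $\cw_{Q(\uu_i)}$ at these same positions and is zero elsewhere. Let $\VV^\circ$ be the image of these lines on the panels, and zero on all other nodes.

With probability at least $1-H/w^2=1-o(1)$ we have $i_*\ge H$. In that case the true record has phase $\tau^\circ$ and labels $Q(\uu_i)$. So, with probability $1-o(1)$, $\VV$ and $\VV^\circ$ differ on the column only through the phase nodes and through $O(\eta w)$ words, which come from errors, the buffer and the parity positions. Each word has squared norm at most $2L$, and each position meets a bounded number of words. The squared difference on the column is therefore $O(\eta H)$ on this event, and it is always $O(H)$. The head contributes $o(n)$. Hence
\begin{equation}\label{eq:close}
\E\,|\VV-\VV^\circ|^2=O(\eta n).
\end{equation}

Given all the phases $\tau^\circ$, the blocks $\uu_i$ of all columns are independent vectors of independent inputs. The second moment matrix of the $N$ lines is then a block diagonal covariance matrix plus the outer product of the mean. By Lemma~\ref{lem:inner}(b) it is within $O(\eta n)$ of $\II$ in trace norm, since only $O(\eta n)$ positions are uncovered. Apply $\DD$ on each panel and use \eqref{eq:close} with Cauchy--Schwarz. After relabeling the nodes we obtain
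\begin{equation}\label{eq:K}
\|\KK-\diag(\pp)\|_1=O(\sqrt\eta\,n).
\end{equation}
Also $\Tr(\KK-\mathbf Q)=\E|\VV-\langle\VV\rangle|^2\le\E|\VV-\VV^\circ|^2$. The function $\Tr\,\KK(\II+\KK)^{-1}$ is $1$-Lipschitz in trace norm, by the resolvent identity. Equation~\eqref{eq:ipc} therefore gives $\IPC\ge\sum_kr_k-O(\sqrt\eta\,n)$.

It remains to bound $\MC$. Let $\nu$ be node $i$ of a panel, and write $q_\nu=q_i$ and $\alpha_\nu=\alpha_i$. Let the target $y_\nu$ be the inner product of $\ff_i$ with the $B$ inputs \eqref{eq:delays} at the positions of that panel. The $y_\nu$ are orthonormal linear functions of the input history, with coefficients that do not depend on the phases.

Condition on $\tau^\circ$, and suppose that the panel lies inside one of the $m$ words. Let $\tilde\ff_\nu\in\R^L$ be $\ff_i$ placed at the position of the panel within the word. With $\xx$ and $\uu$ as in Lemma~\ref{lem:inner}(b),
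\[
\E[V^\circ_\nu y_\nu\,|\,\tau^\circ]=\sqrt{q_\nu}\;\tilde\ff_\nu^T(\E\,\xx\uu^T)\tilde\ff_\nu .
\]
Because $\Am_L$ is Toeplitz, $\tilde\ff_\nu^T\Am_L\tilde\ff_\nu=\ff_i^T\Am_B\ff_i=\alpha_\nu$ at every phase. This is why the readout does not need to know the phase. The vectors $\tilde\ff_\nu$ within one word are orthonormal, so their absolute errors sum to at most $\sqrt{q_1}\,\|\E\,\xx\uu^T-\Am_L\|_1=O(\eta L)$.

Only $O(\eta n)$ nodes lie in panels that are not inside one of these words. By Cauchy--Schwarz they contribute $O(\sqrt\eta\,n)$, and by \eqref{eq:close} so does the replacement of $\VV^\circ$ by $\VV$. Averaging over the phases gives
\begin{equation}\label{eq:cross}
\sum_\nu\big|\E\,V_\nu y_\nu-\sqrt{q_\nu}\,\alpha_\nu\big|=O(\sqrt\eta\,n).
\end{equation}
Now estimate $y_\nu$ by $\chi_\nu X_\nu$, with $\chi_\nu=\sqrt{q_\nu}\,\alpha_\nu/(1+q_\nu)$. Then
\begin{equation}\label{eq:single}
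C[y_\nu]\ge2\chi_\nu\,\E\,V_\nu y_\nu-\chi_\nu^2(1+\E\,V_\nu^2).
\end{equation}
Summing over $\nu$ and using \eqref{eq:cross}, \eqref{eq:K} and \eqref{eq:panelvalue}, we find
\begin{align}
\MC&\ge\sum_\nu\frac{\alpha_\nu^2q_\nu}{1+q_\nu}-O(\sqrt\eta\,n)\nonumber\\
&\ge\Phi(\pp)-O(\sqrt\eta\,n).
\end{align}
This completes the proof.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:power}}

Let $P\ge1$ and $\lambda=P/(1+P)^2$. We claim that for all $p\ge0$,
\begin{equation}\label{eq:tangent}
\phi_\lambda(p)\le\Psi(p)\coloneqq\mu(P)+\frac{2P\,(p-P)}{(1+P)^3}.
\end{equation}
Since $\log z\le2(\sqrt z-1)$, it suffices to bound
\[
f(s)=r(1-s^2)+2\lambda\big(s\sqrt{1+p}-1\big)
\]
for $s=\sqrt d\in[0,1]$. If $r\ge\lambda$, the maximum of $f$ over all real $s$ is
\begin{multline*}
r+\frac{\lambda^2(1+p)}r-2\lambda\\
=\Psi(p)-\frac{(p-P)^2}{p(1+P)^2}\Big(r-\frac1{(1+P)^2}\Big).
\end{multline*}
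This is at most $\Psi(p)$, because $\lambda\ge(1+P)^{-2}$. If $r<\lambda$, then $f$ increases on $[0,1]$, and
\[
\Psi(p)-f(1)=\lambda\,\frac{(2\sqrt{1+p}-1-P)^2+P^2-1}{2(1+P)}\ge0 .
\]
This proves \eqref{eq:tangent}.

By Eq.~\eqref{eq:dual}, $\sum_kp_k\le nP$ now implies $\Phi(\pp)\le n\mu(P)$ for $P\ge1$. At $P=1$ the claim reads $\phi_{1/4}(p)\le p/4$, which gives the same implication for $P<1$. The upper bound follows from Theorem~\ref{thm:upper}.

If all nonzero $p_k$ equal $p$, then Eq.~\eqref{eq:level} gives $\theta=r(1-r)$, and each of these modes contributes $r^2$ to $\Phi$. For $P\ge1$ take all $p_k=P$. For $P<1$ take $\lfloor Pn\rfloor$ of them equal to $1$ and the rest zero. In both cases $\Phi(\pp)\ge n\mu(P)-1$. Scale $\pp$ down slightly and apply Theorem~\ref{thm:lower} with $\epsilon$ so small that $\Tr\KK\le nP$. By \eqref{eq:lip} the loss per node is arbitrarily small.\hfill$\square$

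\subsection{Example and extensions}

As an example, take the reservoir with orthonormal signals considered in \cite{PWT}, with noise covariance $\sigma^2\II$ and Gaussian inputs. Then $p_k=1/\sigma^2$ for all $k$. When the noise acts on the state, the optimal values per node as $n\to\infty$ are
\begin{equation}
\frac{\IPC}n\to\frac1{1+\sigma^2},\qquad\frac{\MC}n\to\frac1{(1+\sigma^2)^2},
\end{equation}
and one sequence of reservoirs attains both. Any reservoir that attains the first value must therefore hold at least a fraction $\sigma^2/(1+\sigma^2)$ of its IPC in nonlinear tasks. In this example $\Am_B$ is a multiple of the identity, so each target $y_\nu$ can be taken to be a single delayed input. Equations~\eqref{eq:K}--\eqref{eq:single} and Markov's inequality then show that all but $\epsilon n$ of the last $n$ inputs are recalled with capacity at least $(1+\sigma^2)^{-2}-\epsilon$.

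The two factors in Eq.~\eqref{eq:law} can be seen separately. If the noise touches only the outputs, a delay line attains $\MC=nP/(1+P)$. Suppose instead that the noise is fed back, but that the readout sees $\VV$ rather than $\XX$. Then $r_k$ is replaced by $1$ in \eqref{eq:objective}, and \eqref{eq:budget} with the AM--GM inequality gives $\MC\le1+nP/(1+P)$. Our reservoir with all $p_k=P$ attains this asymptotically, using the estimates $\alpha_\nu V_\nu/\sqrt{q_\nu}$. So output noise alone and feedback noise alone have the same cost, and for $P\ge1$ the costs multiply when both are present.

Theorem~\ref{thm:power} also fixes the least power needed for memory. Every reservoir with Gaussian inputs obeys
\begin{equation}
\E\,|\VV|^2\ge4\,(\MC-1),
\end{equation}
and the constant $4$ is sharp. With output noise alone, the sharp constant is $1$.

Finally, consider non-Gaussian inputs. Theorem~\ref{thm:lower} shows that Gaussian inputs are asymptotically the hardest to remember among those with a density and a fourth moment. In the other direction, let $\mathcal E=e^{2\mathcal H(U)}/(2\pi e)\le1$ be the entropy power of the input. The Zamir--Feder inequality \cite{Zamir} states that $\mathcal H(\mathbf O\uu)\ge n'\,\mathcal H(U)$ for every matrix $\mathbf O$ with $n'$ orthonormal rows. Apply \eqref{eq:source} to the projection of $\uu$ on the row space of $\WW$. This replaces the right side of \eqref{eq:budget} by $n\log\mathcal E$. If all $p_k=P$, the AM--GM inequality then gives
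\begin{equation}
\MC\le1+\frac{nP}{1+P}\Big(1-\frac{\mathcal E}{1+P}\Big).
\end{equation}
The second loss thus persists for every input with finite differential entropy, including uniform inputs, for which $\mathcal E=6/(\pi e)\approx0.70$. We have not determined the exact optimum for such inputs. Nor have we determined it when each node is restricted to a fixed nonlinearity of a weighted sum: our nodes compute more general functions of their neighbors, and $\Lambda$ depends on $\epsilon$. The upper bounds apply to those networks unchanged.

\end{document}
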